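# Non-clairvoyant Makespan Scheduling with Prediction: The Exact Ratio of LPPT and an Optimal Deterministic Preemptive Algorithm for Known Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic non-clairvoyant makespan minimization on $m\ge2$ identical machines when every processing time is predicted within a factor $\alpha$. Without preemption, we determine the competitive ratio of the LPPT algorithm exactly for every $m$ and every $\alpha\ge1$, and prove that LPPT is optimal whenever $\alpha\ge\sqrt2$. For general $m$, optimality was known for $\alpha\ge\sqrt m$. With preemption, we give an algorithm that takes $\alpha$ as input and is optimal for every $m$ and $\alpha$. No deterministic algorithm without this input is optimal for all $\alpha$.

## 1 Introduction

An online algorithm has to act before it knows its input, but a forecast of that input is often available. The theory of algorithms with prediction asks how much such a forecast is worth when it may be wrong [11]. For a given problem, one would like to know the best competitive ratio as a function of the error.

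We consider this question for non-clairvoyant parallel machine scheduling. Jobs $J_1,\dots,J_n$ are released at time zero on $m\ge2$ identical machines. The scheduler sees a prediction $q_j>0$ for each job, and learns the actual processing time $p_j>0$ only when $J_j$ completes. In the *preemptive* case a job may be interrupted and resumed on any machine, and in the *non-preemptive* case it may not. The goal is to minimize the makespan. We write $C^A$ for the makespan of an algorithm $A$ and $C^*$ for the offline optimum.

An instance has *error at most* $\alpha$ if
$$\max_{1\le j\le n}\left\{\frac{p_j}{q_j},\frac{q_j}{p_j}\right\}\le\alpha .$$
Throughout, $r=\alpha^2$. The competitive ratio of $A$ at $\alpha$ is the supremum of $C^A/C^*$ over these instances. All algorithms are deterministic. We call $A$ *optimal* at $\alpha$ if no algorithm has a smaller ratio, even one that is told $\alpha$.

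Bampis et al. [2] introduced the problem, together with the algorithms Longest Predicted Processing Time (LPPT) and Predicted Proportional Round Robin (PPRR). Chen and Tan [3] sharpened their bounds. In the non-preemptive case, the lower bound in [3] is $\frac{1+r}2$ for $r\le2$ and $2-\frac1{\min\{r,m\}}$ for $r\ge2$. The upper bound for LPPT is
$$\min\left\{2-\frac1m,\ \max\left\{1+\frac{(m-1)r}{3m},\frac{1+r}2\right\}\right\}.$$
Thus LPPT is optimal for $\alpha\ge\sqrt m$. For $m=2,3$ they also gave its exact ratio, with optimality for $\alpha\ge\sqrt[4]m$. In the preemptive case, they bounded the ratio of PPRR by
$$U_m(r)=2-\frac1m-\frac{m-1}{mr},$$
and gave a lower bound that matches it only when $(m-1)r$ is an integer.

We obtain the following results.

- **Non-preemptive case (Section 2).** We find the exact ratio of LPPT for every $m$ and $\alpha$. It is also a lower bound for all algorithms when $r\ge2$, and already when $r\ge\frac{2m}{m+1}$ if $m\notin\{2,4\}$. For example, for $m=7$ and $r=\frac52$ the bounds of [3] are $\frac85$ and $\frac74$, and the optimal ratio is $\frac53$. The optimal ratio for smaller errors is not determined here.
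- **Preemptive case (Section 3).** We give an algorithm that, given $\alpha$, attains the lower bound of [3] for every $m$ and $\alpha$. Its ratio is strictly below $U_m(r)$ whenever $(m-1)r$ is not an integer. We also show that the input $\alpha$ cannot be dispensed with.

The closest classical work concerns Graham's List Scheduling [4] with processing times in $[1,r]$. He and Zhang [7] and He and Dósa [6] found its ratio on two and three machines. For general $m$, Achugbue and Chin [1] treated $r=2$ and $r=3$ (see also [8]). Our formula reproduces their values at these two points, and we claim no novelty for those numbers. Our hard instances are built from the staircase in Graham's tight example for LPT [5]. Hiding a long job among indistinguishable ones is the standard non-clairvoyant adversary [12, 2].

More recently, Zhao and Zomaya [14] studied a refined notion of smoothness. For identical machines they obtained a lower bound of $2-O(\alpha^{-2})$ and an $O(\alpha^2)$-smooth algorithm for small errors. Xiao, Chen and Tan [13] studied the variant in which only the order of the processing times is predicted.

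## 2 Non-preemptive Scheduling

Let $m_1=\lfloor m/3\rfloor$ and $m_2=\lfloor 2m/3\rfloor$. With $b$ ranging over the integers, put
$$\lambda=\min_{1\le b\le m-1}\max\left\{\frac1b,\frac{r-1}{m-b}\right\},\qquad \kappa=\max\left\{\frac rm,\frac1{\lfloor m/2\rfloor}\right\}.$$
For $m\ge3$, put
$$\psi(T)=\max\left\{\frac Tm,\frac{4-T}{m_1},\frac2{m_2}\right\}.$$
The ratio we establish is
$$
F_m(r)=\begin{cases}
1+\max\left\{\dfrac{r-1}2,\ \dfrac{(m-1)r}{2m+r\lceil m/r\rceil},\ \dfrac{r-\lambda}3\right\}, & 1\le r<2,\\[3mm]
2-\dfrac1{\min\{r,m\}}, & r\ge2,\ m\le4,\\[3mm]
\min\left\{\dfrac95,\ \max\left\{2-\dfrac1r,\ \dfrac{8+3r}{10}\right\}\right\}, & r\ge2,\ m=5,\\[3mm]
1+\max\left\{\dfrac{r-\kappa}{r+1},\ \dfrac{r-1/m_1}3\right\}, & 2\le r<3,\ m\ge6,\\[3mm]
2-\dfrac{\psi(r)}r, & r\ge3,\ m\ge6.
\end{cases}
$$

Both bounds use the same object. For $x\ge1$ and $S>0$, an *$(x,S,T)$-pattern* is a finite family of *pieces*, each of size at least $1$, partitioned in two ways:

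- into $m$ *rows*, each of total size at least $S$;
- into $m$ possibly empty *columns*, namely one *special* column of total size at most $T-x$ and $m-1$ *ordinary* columns of total size at most $T$ each.

Rows stand for the algorithm's machines before a last job of length $x$ starts. Columns stand for the machines of an offline schedule. We always write $\delta=T-S$. The *value* of the pattern is
$$\frac{S+x}T=1+\frac{x-\delta}T .$$
A piece of size $w\ge2$ can be split into $\lfloor w\rfloor$ equal pieces in the same row and column. Hence all sizes can be made smaller than $2$ without changing $x,S,T$.

We begin with the lower bound.

**Lemma 2.1.** *Consider an $(x,S,T)$-pattern with $x\le r$. If $r\ge2$, or if every piece has size at most $r$, then every algorithm has competitive ratio at least $(S+x)/T$.*

*Proof.* After splitting if necessary, all sizes lie in $[1,r]$. Lay out each row on a machine from time $0$ without gaps, and delete the pieces that start at or after $S$. List the remaining pieces by their start times $\sigma_1\le\dots\le\sigma_{n-1}$, and let $p_1,\dots,p_{n-1}$ be their sizes. Append $p_n=x$ and $\sigma_n=S$.

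We claim that any schedule of these jobs with start times $s_1\le\dots\le s_n$ has $s_i\ge\sigma_i$ for all $i$. Suppose $i$ is the least index with $s_i<\sigma_i$. Since $0<\sigma_i\le S$, each row contains a piece $j$ with $\sigma_j<\sigma_i\le\sigma_j+p_j$. Then $j<i$, and so $s_j\le s_i<s_j+p_j$. These $m$ jobs occupy all machines at time $s_i$, a contradiction.

Now give $n$ jobs the same prediction $\alpha$, and let the $i$-th job started by the algorithm have length $p_i$. The error is at most $\alpha$. The claim gives $C^A\ge S+x$, and the columns give $C^*\le T$. ∎

**Lemma 2.2.** *Let $x\ge1$ and $0<\delta<T$.*

*(a) There is an $(x,1,2)$-pattern with unit pieces if $x\le2$. There is an $(x,x-1,x)$-pattern if $2\le x\le m$.*

*(b) There is an $(x,T-\delta,T)$-pattern with exactly two pieces per row if, for some integer $1\le b\le m$,*
$$T\ge\max\{3,x+1\},\qquad m\delta\ge x,\qquad b\delta\ge1,\qquad (m-b)\delta\ge x+2-T. \tag{1}$$

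*(c) There is an $(x,T-\delta,T)$-pattern if $m\ge3$, $T\ge\max\{3,x\}$ and $\delta\ge\psi(T)$.*

*Proof.* (a) For the first pattern, take one unit piece per row and put at most two in each ordinary column. For the second, let each ordinary column be $\{x-1,1\}$. Each of the $m-1$ pieces $x-1$ forms a row, and the other $m-1$ pieces form the last row. The special column is empty in both patterns.

The other two parts use a common building block. Let $w,w'\in[1,T-1]$, and let $k\ge1$ be an integer with
$$k\delta\ge T-w-w'. \tag{2}$$
Put $u_i=w+\frac ik(T-w-w')$ for $0\le i\le k$, so that $u_i\in[1,T-1]$. Form the rows $\{u_{i-1},T-u_i\}$ for $1\le i\le k$, and the columns $\{T-u_i,u_i\}$ for $1\le i<k$. Each row has total at least $T-\delta$. We call this a *staircase* with $k$ rows. It uses $k-1$ columns, and only its two *ends*, of sizes $w$ and $w'$, still need a column.

(b) If $b=m$, then $T\ge x+2$. Take a staircase with $m$ rows and ends $1$ and $T-x-1$, and put both ends in the special column.

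If $b<m$, let $w=\max\{1,x-(m-b)\delta\}$. By (1), $w\le T-2$ and $w\le b\delta$. Take a staircase with $m-b$ rows and ends $T-x$ and $w$. Take another with $b$ rows and ends $1$ and $T-1-w$. Put the end $T-x$ in the special column and the other three ends in the last ordinary column.

(c) Write $m=k_1+k_2+k_3$ with integers $k_1\le k_2\le k_3\le k_1+1$. Then $k_1=m_1$ and $k_1+k_2=m_2$. For $i=1,2,3$, take a staircase with $k_i$ rows whose two ends both have size $w_i=\max\{1,(T-k_i\delta)/2\}$. According as $0$, $1$, $2$ or $3$ of the $w_i$ exceed $1$, their sum is at most
$$3,\qquad 2+\frac{T-m_1\delta}2,\qquad 1+T-\frac{m_2\delta}2,\qquad\text{or}\qquad\frac{3T-m\delta}2 .$$
Each of these is at most $T$. So the six ends fit in the last two ordinary columns, and the special column stays empty. ∎

**Theorem 2.3.** *Suppose that $r\ge2$, or that $m\notin\{2,4\}$ and $r\ge\frac{2m}{m+1}$. Then every deterministic non-preemptive algorithm on $m$ machines has competitive ratio at least $F_m(r)$, even if it knows $\alpha$.*

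*Proof.* For $r\ge2$, apply Lemma 2.1 to the following patterns from Lemma 2.2. In each range the largest value is $F_m(r)$; note that $\psi(3)=1/m_1$.

| Range | Part | Parameters |
|---|---|---|
| $m\le5$ | (a) | $x=T=\min\{r,m\}$, $\delta=1$ |
| $m=5$ | (c) | $x=\min\{r,10/3\}$, $T=10/3$, $\delta=2/3$ |
| $m\ge6$, $r<3$ | (b) | $x=r$, $T=r+1$, $\delta=\kappa$, $b=\lfloor m/2\rfloor$ |
| $m\ge6$ | (c) | $x=r$, $T=\max\{3,r\}$, $\delta=\psi(T)$ |

For every $m$ and $1\le r<2$, the three terms of $F_m(r)$ correspond, in order, to three patterns with $x=r$:

- $P_1$ is the $(r,1,2)$-pattern of part (a).
- $P_2$ comes from part (b) with $b=\lceil m/r\rceil$, $\delta=r/m$ and $T=2+br/m$.
- $P_3$ comes from part (b) with $T=3$, $\delta=\lambda$ and a minimizer $b$ in the definition of $\lambda$. Adding $b\lambda\ge1$ and $(m-b)\lambda\ge r-1$ gives $m\lambda\ge r$.

In $P_2$ and $P_3$ we have $\delta\le1$, so $S\ge2$. We shrink pieces, keeping them at least $1$, until each row has total exactly $S$. Every piece then has size at most $S-1$.

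Now let $\frac{2m}{m+1}\le r<2$. Lemma 2.1 applies to $P_1$. It applies to $P_3$ because $S-1=2-\lambda\le2-r/m\le r$. If $m$ is odd, it also applies to $P_2$, where $b=\frac{m+1}2$ and $S-1=1+\frac{(m-1)r}{2m}\le r$.

If $m\ge6$ is even, $P_2$ is not needed. Indeed, $\lceil m/r\rceil=m/2+1$ and $\lambda\le2/m$, and
$$\frac{(m-1)r}{2m+r(m/2+1)}\le\frac{r-2/m}3 .$$
To see this, divide by $r$. The left side then decreases in $r$ and the right side increases. At $r=\frac{2m}{m+1}$ the inequality reduces to $m^2-4m-4\ge0$. ∎

We turn to LPPT, which starts a waiting job of largest prediction whenever a machine is free. The main step is a converse to Lemma 2.2.

**Lemma 2.4.** *Every $(x,S,T)$-pattern satisfies $T\ge\max\{2,x\}$ and $m\delta\ge x$. If $\delta<1$, then $T\ge3$ and the following hold.*

*(i) If $T\ge x+1$, then (1) holds for some integer $1\le b\le m$.*

*(ii) If $T<x+1$, then $m\ge5$ and $\delta\ge\psi(T)$.*

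*Proof.* Assume that all pieces are smaller than $2$. Comparing rows with columns gives $mS\le mT-x$, that is, $m\delta\ge x$. Temporarily add a piece of size $x$ to the special column. The columns then hold at least $m+1$ pieces, so $T\ge\max\{2,x\}$.

Let $\delta<1$, and suppose that $T<3$. Give weight $2$ to pieces larger than $T-1$ and weight $1$ to the others. Every column has weight at most $2$. Every row has weight at least $2$, since $S>T-1$. With the added piece the total weight exceeds $2m$, a contradiction. Hence $T\ge3$. It follows that $S>2$ and that each row has at least two pieces. We now remove the added piece.

Call the pattern *regular* if each row has exactly two pieces and each ordinary column has at least two. Let $T-y$ be the total size of the special column, so that $y\ge x$. If the pattern is not regular, then
$$(m-1)\delta\ge y+3-T. \tag{3}$$
Indeed, a row with at least three pieces gives $(m-1)S+3\le mT-y$, which is (3). An ordinary column with at most one piece has total below $2\le T-1$. This gives $m\delta\ge y+1$, and so $(m-1)\delta>y\ge y+3-T$.

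Form a multigraph on the pieces, with a red edge for each two-piece row and a blue edge for each two-piece ordinary column. It is a union of two matchings, so its components are alternating paths and cycles. A *chain* is a path component whose first and last edges are red. Suppose a chain has $k$ red edges and ends of sizes $w,w'$. Its total size is at least $kS$ and at most $(k-1)T+w+w'$. Thus every chain satisfies (2).

(i) First try $b=\lceil1/\delta\rceil$. Since $m\delta\ge1$, we have $b\le m$. Also $(m-b)\delta>(m-1)\delta-1$. So (1) holds with this $b$ in each of the following cases:

- the pattern is not regular, by (3);
- the special column is empty, since then $m\delta\ge T\ge x+1$ and hence $(m-1)\delta>x\ge x+3-T$;
- the special column has at least two pieces, since then $x+2-T\le0$.

In the remaining case there are $2m$ pieces, and the special column holds a single piece $w_0\le T-x$. One ordinary column holds three pieces $w_1,w_2,w_3$, and all others hold two. These four pieces are the ends of exactly two chains. Say that one chain joins $w_0$ to $w_1$, and that the other has $b$ red edges. The first has at most $m-b$ red edges, so (2) gives
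$$b\delta\ge T-w_2-w_3\ge w_1\ge1,\qquad (m-b)\delta\ge T-w_0-w_1\ge x-(T-2).$$
This proves (1).

(ii) The special column is empty, so $y=T$ and $m\delta\ge T\ge3$. Hence $m\ge4$, and
$$\frac2{m_2}\le\frac3{m-1}\le\frac4m .$$
If $T\ge4$, then $\psi(T)=T/m\le\delta$.

Let $T<4$, so that each column has at most three pieces. Let $N_i$ count the ordinary columns with $i$ pieces, and let $d$ count the rows with more than two. From $\sum_iN_i=m-1$ and $\sum_i iN_i\ge2m+d$ we get $N_3\ge d+2$. The number of red edges minus the number of blue edges is therefore
$$m-d-N_2=1-d+N_0+N_1+N_3\ge3+N_1 .$$
A chain contributes $1$ to this difference, and any other component contributes at most $0$. So there are at least $3+N_1$ chains.

An end of a chain lies in a column with one or three pieces. Hence at least three chains have both ends in three-piece columns. One of them has at most $m_1$ red edges, and its ends have size at most $T-2$. By (2), $m_1\delta\ge4-T$.

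We also need $m_2\delta\ge2$. If the pattern is not regular, (3) gives $\delta\ge\frac3{m-1}\ge\frac2{m_2}$. If it is regular, exactly two columns have three pieces, and these six pieces are the ends of three chains. The two shortest chains have at most $m_2$ red edges together, and their four ends have total size at most $2T-2$. Adding (2) for these two chains gives $m_2\delta\ge2$.

Thus $\delta\ge\psi(T)$ in all cases. Finally, $2/m_2\le\delta<1$ forces $m\ge5$. ∎

**Theorem 2.5.** *For every $m\ge2$ and $\alpha\ge1$, the competitive ratio of LPPT is exactly $F_m(\alpha^2)$. LPPT is optimal among deterministic non-preemptive algorithms when $\alpha\ge\sqrt2$, and also when $m\notin\{2,4\}$ and $\alpha^2\ge\frac{2m}{m+1}$.*

*Proof.* Optimality follows from the first assertion and Theorem 2.3.

*Lower bound.* Theorem 2.3 covers $r\ge2$. For $r<2$, Lemma 2.1 covers $P_1$. In $P_2$ or $P_3$, write the rows as $\{v_i,S-v_i\}$ with $v_1\ge\dots\ge v_m\ge S/2$. The sequence
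$$v_1,\dots,v_m,\ S-v_m,\dots,S-v_1,\ 1$$
is non-increasing. Use $\alpha$ times these numbers as predictions. The first $2m$ jobs started by LPPT get $p_j=q_j/\alpha$, and the last gets length $r$. The error is $\alpha$. The jobs start in the order of the layout times $0,\dots,0,v_m,\dots,v_1,S$. By the claim in the proof of Lemma 2.1, the makespan is at least $S+r$, while $C^*\le T$.

*Upper bound.* Let $J_l$ finish last, and scale the instance so that $p_l=r$. Let $S$ be its start time and let $T=C^*$. If $S=0$, the schedule is optimal. Otherwise, every job $J_j$ that precedes $J_l$ in the order of LPPT satisfies
$$p_j\ge q_j/\alpha\ge q_l/\alpha\ge p_l/r=1 .$$
These jobs keep all machines busy until $S$. With an optimal schedule supplying the columns, they form an $(r,S,T)$-pattern. The ratio on this instance is $1+g$, where
$$0\le g=\frac{r-\delta}T\le1-\frac1m$$
by Lemma 2.4. We use this bound on $g$ in all cases below. We also use that $\psi(r)\le\max\{r/m,1/2\}$ when $m\ge6$ and $r\ge3$.

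**Case 1: $\delta\ge1$.** Here $g\le(r-1)/\max\{2,r\}$. This suffices when $r<2$ or $m\le5$. For $m\ge6$ and $2\le r<3$, use $1-\frac1r\le\frac{r-1/2}3\le\frac{r-1/m_1}3$. For $m\ge6$ and $r\ge3$, use $\frac{\psi(r)}r\le\max\{\frac1m,\frac1r\}$.

**Case 2: $\delta<1$ and $r<2$.** Since $T\ge3>r+1$, (1) holds with $x=r$ for some $b$. If $\delta\ge\lambda$, then $g\le(r-\lambda)/3$. So let $\delta<\lambda$.

If $b<m/r$, then $\frac{r-1}{m-b}<\frac1b$, which gives the contradiction $\lambda\le\frac1b\le\delta$. Hence $b\ge b_0:=\lceil m/r\rceil$. With $a=m-b_0$, we get $T\ge r+2-a\delta$. Define
$$H(z)=\frac{r-z}{r+2-az},\qquad\text{so that}\qquad H(r/m)=\frac{(m-1)r}{2m+rb_0}.$$
If $a=0$, then $g\le H(\delta)\le H(r/m)$.

If $a\ge1$, then $1/b_0\le r/m\le\delta<\lambda$ forces $\lambda\le\delta_1:=(r-1)/a$. The interval $[r/m,\delta_1]$ contains $\delta$. On it the denominator of $H$ is at least $3$, so $H$ is monotone. Therefore
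$$g\le H(\delta)\le\max\{H(r/m),H(\delta_1)\},\qquad H(\delta_1)=\frac{r-\delta_1}3\le\frac{r-\lambda}3 .$$

**Case 3: $\delta<1$, $r\ge2$ and $T\ge r+1$.** If $m\le4$, then $g\le\frac{3r}{4(r+1)}\le1-\frac1r$.

Let $m\ge5$ and $k=\lfloor m/2\rfloor$. We show that $g\le\frac{r-\kappa}{r+1}$. This is immediate if $\delta\ge1/k$, for then $\delta\ge\kappa$. Otherwise $\kappa=1/k$, and (1) gives $b\ge k+1$ and hence $T\ge r+2-k\delta$. Since $kr\ge r+2$, the function $\frac{r-z}{r+2-kz}$ is non-decreasing on $[0,1/k]$. So
$$g\le\frac{r-\delta}{r+2-k\delta}\le\frac{r-\kappa}{r+1}.$$

For $m=5$, this bound is at most $\frac{r-1/2}{r+1}\le1-\frac1r$. For $m\ge6$ and $r<3$, it appears in $F_m(r)$. For $m\ge6$ and $r\ge3$, we obtain $g\le1-\max\{\frac1m,\frac1{r+1}\}\le1-\frac{\psi(r)}r$.

**Case 4: $\delta<1$, $r\ge2$ and $T<r+1$.** By Lemma 2.4, $m\ge5$, $T\ge\max\{3,r\}$, and
$$g\le\frac{r-\psi(T)}T=\min\left\{\frac rT-\frac1m,\ \frac1{m_1}+\frac{r-4/m_1}T,\ \frac{r-2/m_2}T\right\}.$$
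If $m\ge6$, all three expressions are non-increasing in $T$. Substituting $T=\max\{3,r\}$ gives $1+g\le F_m(r)$.

If $m=5$, we may assume $r<10/3$, since otherwise $F_5(r)=2-\frac15$. The first expression decreases in $T$ and the second increases. Both equal $\frac{3r-2}{10}$ at $T=10/3$. Hence $1+g\le\frac{8+3r}{10}\le F_5(r)$. ∎

Without prediction the optimal ratio is $2-\frac1m$ [4, 12]. We can now locate the error at which prediction stops helping.

**Corollary 2.6.** *For $m\ge3$, some deterministic non-preemptive algorithm has competitive ratio below $2-\frac1m$ if and only if $\alpha^2<2m/\lfloor2m/3\rfloor$.*

*Proof.* The threshold is at least $3$. By Theorems 2.3 and 2.5, it suffices to decide when $F_m(r)=2-\frac1m$.

For $r<3$, each term of $F_m(r)-1$ is either below $\frac23$ or at most $(1-\frac1m)\frac r3$. So equality fails. Let $r\ge3$. For $m=3,4,5$, the formula gives the thresholds $3$, $4$ and $\frac{10}3$. For $m\ge6$, equality means $\psi(r)=r/m$, that is, $r\ge\frac{2m}{m_2}$ and $r\ge\frac{4m}{m+m_1}$. The first condition implies the second, because $2m_2\le m+m_1$. ∎

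## 3 Preemptive Scheduling

As in [2, 3], jobs may share machines. At each moment every unfinished job has a speed in $[0,1]$, and the speeds sum to at most $m$. With $P=\sum_jp_j$, McNaughton's theorem [9] states that $C^*=\max\{P/m,\max_jp_j\}$. Put
$$K=\lfloor(m-1)r\rfloor,\qquad c_1=2-\frac1m-\frac{(m-1)^2}{mK},\qquad c_2=1+\frac{(m-1)(r-1)}{K+1+r},$$
and let $G_m(r)=\max\{c_1,c_2\}$.

The function $U_m(r)=1+\frac{(m-1)(r-1)}{mr}$ is strictly increasing, and $c_1=U_m(\frac K{m-1})$. Since $K+1+r>mr$, we also have $c_2<U_m(r)$ for $r>1$. Hence $G_m(r)\le U_m(r)$, with equality exactly when $(m-1)r$ is an integer.

The following is the lower bound of Chen and Tan in our notation. We include a proof because the adversary is needed again.

**Theorem 3.1** ([3]). *Every deterministic preemptive algorithm on $m$ machines has competitive ratio at least $G_m(r)$, even if it knows $\alpha$.*

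*Proof.* Fix thresholds $z_1,\dots,z_n$. Each job $J_j$ completes as soon as it has received $z_j$ units of processing, except for one job $J_l$ that is last to reach its threshold. That job gets a length $x\ge z_l$. At most $mt$ units are processed by time $t$, so
$$C^A\ge\frac1m\sum_jz_j+x-z_l. \tag{4}$$
Take $q_j=\alpha$ and $z_j=1$ for all $j$. If $n=K+1$ and $x=\frac K{m-1}$, then $C^*=x$, and (4) gives the ratio $c_1$. If $n=K+2$ and $x=r$, then $C^*=\frac{K+1+r}m$, and (4) gives $c_2$. In both cases the error is at most $\alpha$. ∎

Like PPRR [2], our algorithm is a weighted form of Round Robin [10]. However, the share it reserves for a job is not proportional to the prediction. The share is capped for large jobs and may be zero for small ones. Let $N=K+2$ and
$$h(\theta)=1-\frac{N+r-1}N\cdot\frac{1-\theta}{1+(r-1)\theta},\qquad 0\le\theta\le1 .$$

**Algorithm TRR** (Truncated Round Robin, with input $\alpha$)

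1. For each job, compute $\theta_j=q_j/\sum_iq_i$ and
$$h_j=\max\left\{0,\ \min\left\{h(\theta_j),\frac1{K+1}\right\}\right\}.$$
2. While more than $m$ jobs are unfinished, give each unfinished job $J_j$ the speed $mh_j$. Then raise speeds arbitrarily, keeping each at most $1$, until they sum to $m$. Repeat this step whenever a job completes.
3. Once at most $m$ jobs are unfinished, run each of them at speed $1$.

**Lemma 3.2.** *We have $mh_j\le1$ for all $j$, and $\sum_jh_j\le1$. Hence TRR is well defined.*

*Proof.* The first inequality follows from $K+1\ge m$. Let $k$ be the number of jobs with $h_j>0$. If $k\le K+1$, the cap gives the second inequality.

Suppose $k\ge N$. The derivative of $h$ is a positive multiple of $(1+(r-1)\theta)^{-2}$, so $h$ is increasing and concave. Jensen's inequality over these $k$ jobs gives
$$\sum_jh_j\le k\,h(1/k)=k-(k-1)\cdot\frac{N+r-1}N\cdot\frac k{k+r-1}\le1 .$$
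The last step uses $\frac{N+r-1}N\ge\frac{k+r-1}k$. ∎

**Theorem 3.3.** *For every $m\ge2$ and $\alpha\ge1$, TRR with input $\alpha$ has competitive ratio $G_m(\alpha^2)$ on instances with error at most $\alpha$. It is therefore optimal among deterministic preemptive algorithms. On arbitrary instances its ratio is at most $2-\frac1m$.*

*Proof.* Let $J_l$ finish last, and let $t$ be the first time at which at most $m$ jobs are unfinished. Let $e$ be the processing received by $J_l$ up to time $t$, and put $V=P-p_l$. The rules of TRR give
$$C^{TRR}=t+p_l-e,\qquad e\ge mh_lt,\qquad V\ge mt-e .$$
Let $\beta=\frac{1-mh_l}{m(1-h_l)}$, which lies in $[0,\frac1m]$. Then
$$\beta(mt-e)-(t-e)=\frac{(m-1)(e-mh_lt)}{m(1-h_l)}\ge0 .$$
Hence $t-e\le\beta V$, and
$$C^{TRR}\le p_l+\beta V=(1-\beta)p_l+\beta P\le\bigl(1+(m-1)\beta\bigr)C^*. \tag{5}$$
This proves the bound $2-\frac1m$ for any error. From now on, let the error be at most $\alpha$.

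If $h_l=\frac1{K+1}$, then $\beta=\frac{K+1-m}{mK}$, and (5) gives $C^{TRR}\le c_1C^*$.

Otherwise $h_l\ge h(\theta_l)$. From $p_l\le\alpha q_l$ and $V\ge\sum_{j\ne l}q_j/\alpha$ we get
$$\frac VP\ge\frac{1-\theta_l}{1+(r-1)\theta_l}=\frac{N\,(1-h(\theta_l))}{N+r-1}\ge\frac{N\,(1-h_l)}{N+r-1}.$$
Since $1-\beta=\frac{m-1}{m(1-h_l)}$, the first inequality of (5) yields
$$C^{TRR}\le P-(1-\beta)V\le\left(m-\frac{(m-1)N}{N+r-1}\right)\frac Pm=c_2\,\frac Pm\le c_2C^*.$$
Theorem 3.1 supplies the matching lower bound. ∎

Unlike PPRR, TRR needs to know $\alpha$. The last theorem shows that this is unavoidable.

**Theorem 3.4.** *For every $m\ge2$, no deterministic preemptive algorithm that is not given $\alpha$ has competitive ratio at most $G_m(\alpha^2)$ for all $\alpha\ge1$.*

*Proof.* Let $c=G_m(2)=U_m(2)=\frac32-\frac1{2m}$. At $r=2$ we have $c_2<c_1$, and $K$ is constant on a right neighbourhood of $2$. So there is $\gamma\in(1,\sqrt2)$ with $G_m(2\gamma^4)=c$. Also $G_m(2/\gamma^2)\le U_m(2/\gamma^2)<c$. Choose $0<\eta\le\gamma-1$ with $c-\eta/2>G_m(2/\gamma^2)$.

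Take $n=2m-1$ jobs. Let $q_1=\sqrt2\,\gamma$ and $z_1=1+\eta$. For $j\ge2$, let $q_j=\sqrt2/\gamma$ and $z_j=1$. Run the adversary from the proof of Theorem 3.1.

If $l=1$, set $x=2$. The error is $\sqrt2/\gamma$, and $C^*=2$. By (4), $C^A\ge3-\frac1m-\eta$. The ratio is at least $c-\eta/2>G_m(2/\gamma^2)$.

If $l\ne1$, set $x=2+\frac\eta{m-1}\le2\gamma$. The error is at most $\sqrt2\,\gamma^2$. The other jobs have total length $(m-1)x$, so $C^*=x$. By (4), $C^A\ge\frac{(m-1)x+1}m+x-1$. The ratio is at least $U_m(x)>c=G_m(2\gamma^4)$.

In either case the algorithm exceeds $G_m(\alpha^2)$ for some $\alpha$. ∎

## References

[1] J. O. Achugbue, F. Y. Chin. Bounds on schedules for independent tasks with similar execution times. *Journal of the ACM* 28, 81–99, 1981.

[2] E. Bampis, A. Kononov, G. Lucarelli, F. Pascual. Non-clairvoyant makespan minimization scheduling with predictions. *ISAAC 2023*, LIPIcs 283, 9:1–9:15.

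[3] T. Chen, Z. Tan. Tighter bounds on non-clairvoyant parallel machine scheduling with prediction to minimize makespan. arXiv:2504.10945, 2025.

[4] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45, 1563–1581, 1966.

[5] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics* 17, 416–429, 1969.

[6] Y. He, G. Dósa. Semi-online scheduling jobs with tightly-grouped processing times on three identical machines. *Discrete Applied Mathematics* 150, 140–159, 2005.

[7] Y. He, G. Zhang. Semi on-line scheduling on two identical machines. *Computing* 62, 179–187, 1999.

[8] J. K. Lenstra, D. B. Shmoys. Elements of scheduling. arXiv:2001.06005, 2020.

[9] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6, 1–12, 1959.

[10] R. Motwani, S. Phillips, E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science* 130, 17–47, 1994.

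[11] M. Mitzenmacher, S. Vassilvitskii. Algorithms with predictions. *Communications of the ACM* 65(7), 33–35, 2022.

[12] D. B. Shmoys, J. Wein, D. P. Williamson. Scheduling parallel machines on-line. *SIAM Journal on Computing* 24, 1313–1331, 1995.

[13] J. Xiao, T. Chen, Z. Tan. Online scheduling with predicted order of processing times. arXiv:2611.37623, 2026.

[14] T. Zhao, A. Zomaya. On smoothness bounds for non-clairvoyant scheduling with predictions. *ICLR 2026*.
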